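\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\qed}{\hfill$\Box$}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Recovering the jump rate of a two-level\\ piecewise-deterministic Markov process\\ when brief sojourns are missed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract:} A piecewise-deterministic Markov process with discrete transitions reveals its jump rate through its shortest inter-jumping times, which are the ones that a recording device misses. We consider processes with unknown flow that alternate between two levels and are recorded with a dead time $\delta$, under the standard rule of time interval omission. We prove that, among reversible Markov mechanisms of arbitrary finite size, the law of the degraded record determines that of the perfect one, and that this fails without reversibility. For processes with two post-jump locations, we then find the minimax uniform risk for the jump rate along the flow in two settings. If jumps are forced at known times larger than $2\delta$, the usual H\"older rate is retained. If the inter-jumping times are mixtures of exponentials, with rates bounded below and a bounded exponential moment of the mixing laws, the risk on $[0,T]$, $T\geq\delta$, is $n^{-1/2}\exp\{(\sqrt2/\pi+o(1))\sqrt{\log n\log\log n}\}$.

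\section{Introduction}

We study the estimation of the jump rate of a piecewise-deterministic Markov process (PDMP) when its short inter-jumping times cannot be observed. Recall from \cite{Davis} that a PDMP is specified by three local characteristics:
\begin{itemize}
\item a flow $\Phi(t|x)$, which reaches the boundary of the state space at a time $t^\star(x)\in(0,\infty]$ and then forces a jump;
\item a rate $\lambda$, which triggers jumps before that time;
\item a kernel $Q$, from which the post-jump location is drawn.
\end{itemize}
After a jump to $x$, the next inter-jumping time, or \emph{sojourn}, has on $[0,t^\star(x))$ the hazard rate, survival function and density
$$h_x(t)=\lambda(\Phi(t|x)),\qquad G_x(t)=\exp\Big[-\int_0^th_x(u)\,\ud u\Big],\qquad f_x=h_xG_x .$$
The transitions are discrete if $Q$ is carried by a finite set $\mathcal E$. In this case Aza\"{\i}s and Genadot \cite{AG} showed that $\lambda$ can be estimated consistently on $\mathcal E$ without knowing the flow. Their characterization rests on the relation $\lambda(x)=f_x(0)$, and their motivating example is the gating of ion channels. In that application, however, the recording device has a dead time $\delta>0$. No sojourn shorter than $\delta$ is ever reported, and each missed sojourn merges its two neighbours.

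\medskip\noindent
We use the standard model of this effect, called time interval omission \cite{BS,BMY,HJC}. Each post-jump location has a level, $0$ or $1$, and every jump changes the level. The \emph{ideal record} is the sequence of sojourns with their levels. A sojourn is \emph{resolved} if it is longer than $\delta$, and \emph{brief} otherwise. The apparent level switches at the start of each resolved sojourn whose level differs from that of the previous resolved sojourn. We only observe the \emph{apparent record}, that is, the times between these switches and the corresponding levels.

We ask whether the apparent record determines the ideal one, and with what accuracy. Our answers are as follows.
\begin{itemize}
\item Two reversible finite Markov mechanisms whose apparent records have the same law have ideal records with the same law. No bound on their sizes and no genericity condition is needed. Without reversibility this is false for every $\delta$ (Theorem \ref{th:id}).
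\item With two post-jump locations and known finite exit times larger than $2\delta$, a $\beta$-H\"older jump rate along an unknown flow has minimax uniform risk of order $(\log n/n)^{\beta/(2\beta+1)}$, as if nothing were missed (Theorem \ref{th:forced}).
\item With two post-jump locations and sojourns that are mixtures of exponentials (Assumption \ref{hyp:cm}), the minimax uniform risk is $n^{-1/2}\exp\{(\sqrt2/\pi+o(1))\sqrt{\log n\log\log n}\}$ (Theorem \ref{th:main}). This is our main result. The constant $\sqrt2/\pi$ depends neither on $\delta$ nor on the parameters of the class.
\end{itemize}

\noindent
The nonparametric methods of \cite{ADG,AMG,KS,AG}, including the minimax results of \cite{KS}, require every jump to be observed; see \cite{AD} for a recent account of this setting. The work on time interval omission is mostly parametric. The law of the apparent record of a given mechanism is computed in \cite{BS,BMY,HJC} and used for likelihood fitting in \cite{CHS}; see \cite{BDB} for a recent Bayesian treatment of missed events. Even for a two-state channel, the moment equations usually have a spurious second solution \cite{YMEM,BD}, and \cite{BD} shows how to discard it. We are not aware of a general identifiability theorem, or of minimax rates, for this observation scheme.

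When $f_x$ is a mixture of exponentials, one might try to continue it analytically from $(\delta,\infty)$ to $[0,\delta]$. But Brown and Grabovsky \cite{BG} showed that the extrapolation of completely monotone functions costs a power of the noise level to the right, and is infeasible to the left without further constraints. The nearly parametric rate obtained here has another source. The dead time creates complex resonances in the apparent record, and these sample the Laplace transform of the missed sojourns at twice the Nyquist density.

\medskip\noindent
Section \ref{s:2} contains the characterization and identifiability results. Section \ref{s:3} presents the estimator and its optimality, and Section \ref{s:4} treats an explicit example. The proofs are gathered in Appendix \ref{s:proofs}.

\section{Characterization of the jump rate}\label{s:2}

Throughout, $x\in\{0,1\}$ is a level and $y=1-x$. A measure on $[0,\infty)$ and its Laplace transform bear the same name, so that products are convolutions.

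We begin with the \emph{two-point model} $\mathcal E=\{0,1\}$, which has one post-jump location per level. Let $F_x$ be the law of a sojourn at level $x$. Let $B_x$ and $L_x$ be its restrictions to $[0,\delta]$ and $(\delta,\infty)$, and let $q_x>0$ be the mass of $L_x$. An apparent sojourn at level $x$ consists of a resolved sojourn followed by a geometric number of pairs, each made of a brief sojourn at level $y$ and an arbitrary sojourn at level $x$. The apparent sojourns are therefore independent, with the classical laws
\begin{equation}\label{eq:A}
A_x=c_x\,\frac{L_x}{1-B_yF_x},\qquad c_x=\frac{q_y}{q_x}.
\end{equation}
We write $a_x$ for the density of the absolutely continuous part of $A_x$. The relation $\lambda(x)=f_x(0)$ has the following counterpart.

\begin{prop}\label{prop:kink}
In the two-point model, suppose that for both levels $t^\star(x)>2\delta$, $h_x$ is of class $\mathcal C^2$ and $h_x(\delta)>0$. Then
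$$\lambda(x)=\frac{a_x''(2\delta-)-a_x''(2\delta+)}{c_x\,a_0(\delta+)\,a_1(\delta+)} .$$
Since $c_0c_1=1$, the apparent record determines $\lambda(0)\lambda(1)$ among such models.
\end{prop}

\begin{rem}
The constant $c_x$ is not observed, and some structure is needed to recover the whole model. Indeed, when $t^\star=\infty$, the process with sojourn laws $A_0,A_1$ has no brief sojourns. It has the same apparent record as the original process, but its jump rate vanishes on $\mathcal E$.
\end{rem}

\noindent
One such structure is the presence of forced jumps, which is assumed in \cite{AG}.

\begin{prop}\label{prop:forced}
Among two-point models with bounded jump rate and $2\delta<t^\star(x)<\infty$ for both levels, $(A_0,A_1)$ determines $(F_0,F_1)$.
\end{prop}

\noindent
The structure natural for ion channels is reversibility. A \emph{finite mechanism} is an irreducible continuous-time Markov chain whose finitely many states are split into two nonempty levels. We denote the blocks of its generator by $K_{xx}$ and $K_{xy}$. It defines a PDMP with discrete transitions, whose state is the conditional law $\nu$ of the chain given its last entrance state and the time elapsed since:
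$$\Phi(t|\nu)=\frac{\nu e^{tK_{xx}}}{\nu e^{tK_{xx}}\mathbf 1},\qquad\lambda(\nu)=\nu K_{xy}\mathbf 1,\qquad t^\star=\infty.$$
Here $\mathcal E$ is the set of entrance states, of which only the levels are observed. Even the ideal record does not determine the generator \cite{Kienker}, so the most one can hope to recover is the law of the ideal record. We take both records in their stationary regime.

\begin{thm}\label{th:id}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] If the apparent records of two reversible finite mechanisms have the same law, then so do their ideal records.
\item[(b)] There are two finite mechanisms whose apparent records have the same law and whose ideal records do not.
\end{enumerate}
\end{thm}

\noindent
We now return to the two-point model and set $\Psi=1-B_0B_1$, an entire function. Expanding the products gives
\begin{equation}\label{eq:I1}
1-B_yF_x=\Psi-B_yL_x,\qquad(1-B_1F_0)(1-B_0F_1)=L_0L_1+\Psi\,(1-F_0F_1).
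\end{equation}
Suppose that $F_0$ and $F_1$ extend analytically to a zero $s$ of $\Psi$, with $L_0(s)L_1(s)\neq0$. Then \eqref{eq:A} and \eqref{eq:I1} yield
$$A_0(s)A_1(s)=1\qquad\text{and}\qquad c_xB_x(s)=-A_x(s).$$
Thus $s$ is a resonance of the apparent record, and at this point the transform of the missed sojourns can be read from that of the observed ones. The estimates behind our main result are a stable form of this observation.

\section{Estimation procedure}\label{s:3}

We work in the two-point model and observe $n$ apparent sojourns at each level, with empirical laws $\widehat A^n_x$. Given a class of models and a distance $\mathrm{dist}$ between laws, we select a model of the class that minimizes
$$\max_x\ \mathrm{dist}(A_x,\widehat A^n_x)$$
up to $1/n$. The search can be restricted to a countable dense subclass, which ensures measurability. The estimator $\widehat h^n_x$ is the hazard rate of the selected model, and $\lambda(x)$ is estimated by $\widehat h^n_x(0)$. The flow is not used.

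\begin{hyp}\label{hyp:forced}
The exit times are known and satisfy $2\delta<t^\star(x)<\infty$. For given $\beta,M>0$, each $h_x$ has H\"older norm of order $\beta$ at most $M$ on $[0,t^\star(x))$.
\end{hyp}

\noindent
For this class, put $b=(\log n/n)^{1/(2\beta+1)}$. For a signed measure $\nu$, let $|\nu|_b=\sup_I|\nu(I)|/b$, where $I$ runs over the intervals of length at most $b$. At level $x$ we use the distance given by the norm
\begin{equation}\label{eq:norm}
\|\nu\|=|\nu(\{t^\star(x)\})|+|\nu(\,\cdot\setminus\{t^\star(x)\})|_b .
\end{equation}

\begin{thm}\label{th:forced}
Over the two-point models satisfying Assumption \ref{hyp:forced},
$$\inf_{\widehat h}\ \sup\ \mathbb E\Big[\max_x\sup_{0\leq t<t^\star(x)}|\widehat h_x(t)-\lambda(\Phi(t|x))|\Big]\asymp\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)},$$
where the infimum is over all estimators. The estimator $\widehat h^n$ attains this rate.
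\end{thm}

\noindent
Consider next a reversible mechanism for which $K_{01}$ has rank one, as happens when the levels communicate through a single gateway state. Each level is then always entered with the same law, so the mechanism is a two-point model. By the spectral theorem its sojourns are mixtures of exponentials \cite{KK}. The following class puts no bound on the number of states or on the largest rate.

\begin{hyp}\label{hyp:cm}
For given $r_0,\gamma>0$ and $M>r_0e^{\gamma r_0}$, we have $t^\star(x)=\infty$ and $f_x(t)=\int re^{-rt}\mu_x(\ud r)$, where $\mu_x$ is a probability measure on $[r_0,\infty)$ such that $\int re^{\gamma r}\mu_x(\ud r)\leq M$.
\end{hyp}

\noindent
For this class we use the distance $W_1$, the $\mathbb L^1$ distance between distribution functions.

\begin{thm}\label{th:main}
Let $\delta\leq T<\infty$. Over the two-point models satisfying Assumption \ref{hyp:cm},
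$$\inf_{\widehat h}\ \sup\ \mathbb E\Big[\max_x\sup_{0\leq t\leq T}|\widehat h_x(t)-\lambda(\Phi(t|x))|\Big]=\frac1{\sqrt n}\exp\bigg\{\Big(\frac{\sqrt2}\pi+o(1)\Big)\sqrt{\log n\,\log\log n}\bigg\},$$
and the maximal risk of $\widehat h^n$ has the same expansion.
\end{thm}

\begin{rem}\label{rem:ideal}
From the ideal record one can achieve the risk $O(n^{-1/2}\log^4n)$ on this class (see the end of Subsection \ref{ss:upper}). The exponential factor is therefore the price of the dead time. The upper bound covers $t=0$, so $\lambda(x)$ is estimated within $n^{-1/2+o(1)}$. The lower bound concerns the uniform loss, and not $\lambda(x)$ alone. Its proof only uses finite mixtures close to a single exponential law.
\end{rem}

\section{Illustration}\label{s:4}

Take the two-state Markov channel with constant rates $\lambda_0$ and $\lambda_1$. Formula \eqref{eq:A} becomes
$$A_x(s)=\frac{\lambda_x(s+\lambda_y)\,e^{-\delta(s+\lambda_y)}}{s(s+\lambda_0+\lambda_1)+\lambda_0\lambda_1e^{-\delta(s+\lambda_y)}} .$$
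If $\lambda_0=\lambda_1=\lambda$, the apparent mean is $(2e^{\lambda\delta}-1)/\lambda$. It tends to infinity both as $\lambda\to0$ and as $\lambda\to\infty$, which produces the two solutions of \cite{YMEM}. The full laws separate these solutions. Indeed, expanding in powers of $e^{-\delta s}$ gives
$$a_x(\delta+)=\lambda_xe^{-\lambda_y\delta},\qquad a_x''(2\delta-)-a_x''(2\delta+)=\lambda_x^2\lambda_ye^{-2\lambda_y\delta},$$
and $c_x=e^{(\lambda_x-\lambda_y)\delta}$, in agreement with Proposition \ref{prop:kink}.

In the symmetric case, the equation $F_0F_1=1$ has only the roots $0$ and $-2\lambda$. The equation $A_0A_1=1$ also has all the nonreal roots of $s+\lambda=\pm\lambda(1-e^{-\delta(s+\lambda)})$. The large ones lie near the curve $\Re s=-\delta^{-1}\log|\Im s|$, with asymptotic spacing $\pi/\delta$. Their directions approach the imaginary axis, on which $A_x$ is estimated, so continuing $A_x$ to them costs little. The rate of Theorem \ref{th:main} balances this cost against that of discarding the first roots.

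\appendix
\section{Proofs}\label{s:proofs}

Unless stated otherwise, constants $C$ and the symbols $O,o$ are uniform over the class under consideration.

\subsection{Proof of Proposition \ref{prop:kink}}

We expand in powers of $z=e^{-\delta s}$, as in \cite{HJC}. Write $L_x=z\ell_x$ and $P_x=\ell_x/(1-F_0F_1)$. Then
$$A_x/c_x=\frac{zP_x}{1+zP_yF_x}=zP_x-z^2P_0P_1F_x+(\text{a measure carried by }[3\delta,\infty)).$$
On a neighbourhood of $[0,\delta]$ in $[0,\infty)$, the density $p_x$ of $P_x$ solves $p_x=f_x(\delta+\cdot)+f_0*f_1*p_x$. So it is $\mathcal C^2$ there and $p_x(0)=f_x(\delta)$. Hence $a_x(\delta+)=c_xf_x(\delta)$, and the first term is $\mathcal C^2$ across $2\delta$. The function $p_0*p_1*f_x$ and its first derivative vanish at $0$, where its second derivative is $f_0(\delta)f_1(\delta)\lambda(x)$. The formula follows from $c_0c_1=1$.\qed

\subsection{Proof of Theorem \ref{th:id}}

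\subsubsection{Reversible mechanisms}

Let $U_x$ be the range of $K_{xy}$, a space of column vectors indexed by level $x$. For $s>0$ and $z=e^{-\delta s}$, consider the following maps from $U_x$ to $U_y$:
$$F_x=K_{yx}(s-K_{xx})^{-1},\qquad\ell_x=K_{yx}e^{\delta K_{xx}}(s-K_{xx})^{-1},\qquad\alpha_x=z\ell_x\big(I-(F_y-z\ell_y)F_x\big)^{-1}.$$
The map $F_x$ accounts for a jump into level $x$ and the sojourn that follows. The maps $z\ell_x$ and $\alpha_x$ do the same for a resolved sojourn and an apparent sojourn. The joint Laplace transform of $2m$ successive apparent sojourns, starting at level $0$, is thus
\begin{equation}\label{eq:word}
\psi\,\alpha_0(s_1)\alpha_1(s_2)\cdots\alpha_1(s_{2m})\,w,\qquad w=K_{10}e^{\delta K_{00}}\mathbf 1\in U_1,
\end{equation}
where $\psi$ is a nonnegative row vector.

For the scalar product defined by the reversible law, $K_{yx}$ is the adjoint of $K_{xy}$, and $H=e^{\delta K_{xx}}(s-K_{xx})^{-1}$ is positive definite. If $v=K_{xy}v'$ and $\ell_xv=0$, then $\langle v,Hv\rangle=\langle v',\ell_xv\rangle=0$, so $v=0$. Both $\ell_0$ and $\ell_1$ are injective, hence bijective. So is $P_x=\ell_x(I-F_yF_x)^{-1}$.

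From now on, each of these maps denotes the direct sum of its versions for the two mechanisms. Let $\mathcal V_x$ be the linear span of the alternating products $\alpha_x(s_1)\alpha_y(s_2)\cdots\alpha_x(s_{2k+1})$, $k\geq0$. Regard $\alpha_x$ as a rational function of two independent variables $(s,z)$. A linear form that vanishes on $\mathcal V_x$ sends it to a rational function that vanishes on the curve $z=e^{-\delta s}$, hence identically. The Taylor coefficients in $z$ of
$$\alpha_x=zP_x-z^2P_xP_yF_x+O(z^3)$$
therefore belong to $\mathcal V_x$. Put $X=P_xP_y$. Then $XF_x\in\mathcal V_x$, and $X\mathcal V_x\subset\mathcal V_x$. Since $X$ is invertible, $X^{-1}$ is a polynomial in $X$. It follows that $F_x(s)\in\mathcal V_x$ for every $s>0$.

By assumption the numbers \eqref{eq:word} agree for the two mechanisms. By linearity, so do
$$\psi F_0(s_1)\cdots F_1(s_{2m})w=(\psi K_{10}\mathbf 1)\ \mathbb E\big[e^{-s_1S_1-\dots-s_{2m}S_{2m}}\mathbf 1_{\{S_{2m+1}>\delta\}}\big],$$
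where the $S_j$ are the ideal sojourns when level $0$ is entered with a law proportional to $\psi K_{10}$. This extends to $s_j\geq0$ by continuity. The successive entrance states into level $0$ form an irreducible chain, which is aperiodic because each transition can be reversed. Fix an even number of variables, put $2k$ zeros before them and $2k$ zeros after them, and let $k\to\infty$. The limit is the Laplace transform of the stationary ideal record multiplied by a positive constant. Setting all the variables to zero shows that this constant is the same for both mechanisms.\qed

\subsubsection{A counterexample}

Let level $1$ have two states, with exit rates $1$ and $2$, each entered with probability $1/2$. An exit from the $j$th state starts a sojourn at level $0$ with density
$$g_j(t)=e^{-t}+\Re\Big[\zeta_j\,e^{-2t}\Big(e^{i\omega t}-\frac2{2-i\omega}\Big)\Big],\qquad\zeta_j\in\mathbb C .$$
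This function has integral one, and it exceeds $e^{-t}/2$ if $|\zeta_j|<1/4$. In this subsection $F_1=\big(\frac1{2(s+1)},\frac1{s+2}\big)$ is a row, $F_0$ is the column of the transforms of $g_1,g_2$, and $B_x,L_x$ are their brief and resolved parts. Read from level $1$, the apparent record consists of independent pairs with joint transform $\alpha_1(s)\alpha_0(s')$, where
$$\alpha_0=\frac{L_0}{1-B_1F_0},\qquad\alpha_1=L_1+\frac{L_1B_0}{1-F_1B_0}F_1 .$$
The column $v(s)=(1-e^\delta)^{-1}\big(2(s+1),-e^\delta(s+2)\big)^\top$ satisfies $L_1v=0$ and $F_1v=B_1v=1$.

Put $s_0=-\sqrt\omega+i\omega$ and $I=\int_0^\delta e^{(\sqrt\omega-2)t}\ud t$. As $\omega\to\infty$, the $j$th entry of $B_0(s_0)/I$ is a real-affine function of $\zeta_j$ that converges to $\zeta_j/2$, and $v(s_0)/I\to0$. For a large $\omega$ we can thus choose $|\zeta_j|<1/4$ such that $B_0(s_0)=v(s_0)$.

Let $\varphi(s)=\theta/((s-s_0)(s-\overline{s_0}))$ with $\theta>0$ small, and define
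$$B_0'=B_0+\varphi\,(v-B_0),\qquad L_0'=(1-\varphi)L_0,\qquad F_0'=B_0'+L_0'.$$
On $(\delta,\infty)$, the inverse transform of $\varphi(v-B_0)$ is a combination of $e^{s_0t}$ and $e^{\overline{s_0}t}$. Its coefficients are the residues at $s_0$ and $\overline{s_0}$, which vanish. So $B_0'$ and $L_0'$ are the brief and resolved parts of $F_0'$. Passing to the primed objects multiplies each of
$$L_0,\qquad1-B_1F_0,\qquad L_1B_0,\qquad1-F_1B_0,\qquad1-F_1F_0$$
by $1-\varphi$. Hence $\alpha_0$ and $\alpha_1$ are unchanged. The law $F_1F_0$ of an ideal cycle is changed, but it keeps mass one.

The masses $m_1,m_2$ of the entries of $F_0'$ therefore satisfy $m_1+m_2=2$. Divide the $j$th entry by $m_j$, and enter the $j$th state of level $1$ with probability $m_j/2$. This alters neither $\alpha_1(s)\alpha_0(s')$ nor $F_1F_0'$. Finally, $F_0'=(1-\varphi)F_0+\varphi v$ is rational, and its densities are $g_j(t)+O(\theta e^{-t})$. By O'Cinneide's theorem \cite{OC}, a law with a continuous positive density on $(0,\infty)$, whose transform is rational with a unique pole of maximal real part, is the absorption time of a finite Markov chain. This applies to our four laws at level $0$, the pole being $-1$. After deleting inaccessible states, we obtain two finite mechanisms.\qed

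\subsection{Comparison of two models}\label{ss:comp}

Consider two two-point models, the second one marked by primes. Put $\kappa_x=c_x'/c_x$, so that $\kappa_0\kappa_1=1$. Let $\wt F_x,\wt B_x,\wt L_x$ be $F_x',B_x',L_x'$ multiplied by $\kappa_x$, and let $\wt\Psi=1-\wt B_0\wt B_1$. These objects satisfy \eqref{eq:I1}, and $A_x'=c_x\wt L_x/(1-\wt B_y\wt F_x)$. Define $D_x=\wt B_x-B_x$ and
\begin{equation}\label{eq:E}
E_x=L_x(1-\wt B_y\wt F_x)-\wt L_x(1-B_yF_x)=c_x^{-1}(A_x-A_x')(1-B_yF_x)(1-\wt B_y\wt F_x).
\end{equation}
Rearranging the first expression in two ways gives
\begin{align}
L_x\wt L_xD_y&=L_x\wt\Psi-\wt L_x\Psi-E_x,\label{eq:I2}\\
\Psi\,(F_x-\wt F_x)&=E_x-(1-B_yF_x)D_x+L_x\wt F_xD_y.\label{eq:I3}
\end{align}
In both of our classes $q_x$ is bounded below, so $c_x$ and $\kappa_x$ are bounded above and below.

\subsection{Proofs of Proposition \ref{prop:forced} and Theorem \ref{th:forced}}

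\subsubsection{Stability}

Take two models with rates bounded by $M$ and the same finite exit times, both larger than $2\delta$. Let $0<b\leq1$ and $\e=\max_x\|A_x-A_x'\|$, with the norm \eqref{eq:norm}. The norm $|\cdot|_b$ does not increase under restriction to an interval, is at most the supremum of the density, and satisfies $|\nu\nu'|_b\leq|\nu|_b\|\nu'\|_{TV}$. Consequently, convolution with the sum of a unit mass at $0$ and a bounded integrable density is a bounded operator for $\|\cdot\|$. This applies to $1-B_yF_x$, to $1-\wt B_y\wt F_x$ and to $1/\Psi$. In particular $\|E_x\|\leq C\e$.

Write $t^\star=t^\star(x)$. The measures $L_x\wt\Psi$ and $\wt L_x\Psi$ are carried by $[0,t^\star+2\delta]$, and $t^\star+2\delta<2t^\star$. The measure $L_x\wt L_x$ consists of an atom $p\geq1/C$ at $2t^\star$ and a bounded density $k$ on $[0,2t^\star]$. Let $d$ be the density of $D_y$ and $e$ that of $E_x$ beyond $t^\star$. On $[2t^\star,2t^\star+\delta]$, identity \eqref{eq:I2} reads
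$$p\,d(t)+\int_t^\delta k(2t^\star+t-u)\,d(u)\,\ud u=-e(2t^\star+t),\qquad0\leq t\leq\delta .$$
This is a Volterra convolution equation of the second kind with a bounded kernel. Its resolvent is a bounded convolution kernel, so $|D_y|_b\leq C\e$. Then \eqref{eq:I3} gives $\|F_x-\wt F_x\|\leq C\e$. Comparing total masses yields $|1-\kappa_x|\leq C\e$, whence
\begin{equation}\label{eq:lip}
\|F_x-F_x'\|\leq C\e .
\end{equation}
Since $t^\star(x)$ is the position of the only atom of $A_x$, the case $\e=0$ proves Proposition \ref{prop:forced}.\qed

\subsubsection{Rates}

Under Assumption \ref{hyp:forced} the densities lie in a H\"older ball. On an interval of length $b$, $f_x-f_x'$ is within $Cb^\beta$ of a polynomial of bounded degree. By \eqref{eq:lip} and the equivalence of norms on such polynomials, $\|f_x-f_x'\|_\infty\leq C(\e+b^\beta)$. The survival functions are bounded below, so the same holds for the hazard rates.

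For the selected model, $\e\leq2\max_x\|\widehat A^n_x-A_x\|+1/n$. Since $a_x$ is bounded, the quantile transformation reduces the second term of \eqref{eq:norm} to the oscillation of a uniform empirical distribution function over intervals of length $Cb$. Bernstein's inequality on a grid of mesh $1/n$ then gives $\mathbb E\,\e\leq C\sqrt{\log n/(nb)}=Cb^\beta$.

For the lower bound, start from $h_0=h_1=M/2$. Add to $f_0$ one of about $\delta/b$ disjoint smooth bumps in $(0,\delta)$, each of mean zero, width $b$ and height $\theta b^\beta$. For small $\theta$ these models lie in the class, and their hazard rates are $\theta b^\beta/C$ apart. The $q_x$ do not change, so neither does the geometric number of sojourns that form an apparent one. The Kullback--Leibler divergence between the laws of the data is therefore at most $Cn\theta^2b^{2\beta+1}=C\theta^2\log n$. For small $\theta$, Fano's lemma \cite[Chapter 2]{Tsy} concludes the proof.\qed

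\subsection{An extremal function}

Both halves of Theorem \ref{th:main} rely on one function. For large $N$ put
$$\Omega=\frac2{\pi\delta}\sqrt{N\log N},\qquad U(w)=\frac{\arcsin w}w+\sqrt{1-w^2},\qquad u(z)=\frac{\delta\Omega}2\Re U(z/\Omega).$$
The function $u$ is even, and harmonic outside the slits $\Sigma=\{\omega\in\mathbb R:|\omega|\geq\Omega\}$. When $N=\frac12\log n$, we have $\delta\Omega=(\sqrt2/\pi+o(1))\sqrt{\log n\log\log n}$.

\begin{lem}\label{lem:u}
\begin{enumerate}
\item[(i)] The function $u$ is Lipschitz on $\mathbb C$, uniformly in $N$, and $0\leq u(z)-\frac\delta2|\Im z|\leq C\Omega$.
\item[(ii)] For real $\omega$, $u(\omega)\leq u(0)=\delta\Omega$ and $u(\omega)\leq\frac{N\log N}{\pi\delta|\omega|}$. The last bound is an equality on $\Sigma$.
\item[(iii)] The function $u$ is subharmonic. Its Riesz measure is carried by $\Sigma$ and has density at most $3\delta/(4\pi)$.
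\end{enumerate}
\end{lem}

\noindent\emph{Proof.} The derivative $U'(w)=\sqrt{1-w^2}/w-\arcsin(w)/w^2$ is bounded on the slit plane, and $\Re U=\pi/(2|w|)$ on both sides of the slits. This gives the Lipschitz property. The harmonic function $\Re(\arcsin(w)/w)$ is bounded with positive boundary values, hence positive. Writing $w=\sin\zeta$ shows that $|\Im w|\leq\Re\sqrt{1-w^2}\leq1+|\Im w|$, and (i) follows. On $[0,1]$, $U$ decreases from $2$ and $wU(w)$ increases to $\pi/2$, which gives (ii). At $\omega=\Omega\cosh v$, the normal derivative of $u$ on either side is $\frac\delta2(\tanh v+v/\cosh^2v)$. This lies in $[0,3\delta/4]$ because $\cosh^2v\geq2v$. The Riesz density is this derivative divided by $\pi$.\qed

\subsection{Proof of Theorem \ref{th:main}: upper bound}\label{ss:upper}

Take two models satisfying Assumption \ref{hyp:cm}, with $\max_xW_1(A_x,A_x')\leq\e=e^{-N}$. Using the notation of Subsection \ref{ss:comp}, we prove that, as $N\to\infty$,
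\begin{equation}\label{eq:modulus}
\max_x\sup_{[0,T]}|h_x-h_x'|\leq\e\,e^{\delta\Omega+o(\Omega)} .
\end{equation}

\subsubsection{Resonances}

Since $\mu_x([r_0,2M])\geq1/2$, the numbers $q_x$ and $f_x(\delta)$ are bounded above and below. The formulas
$$F_x(s)=\int\frac r{s+r}\,\mu_x(\ud r),\qquad L_x(s)=e^{-\delta s}\int\frac{re^{-\delta r}}{s+r}\,\mu_x(\ud r)$$
continue $F_x$ and $L_x$ to $\Im s>0$. Both integrals are at most $M/\Im s$ in modulus. In the sector $|\Re s|\leq\Im s$, the second one equals $f_x(\delta)/s+O(|s|^{-2})$. Let $\omega_k=\pi(k+\frac12)/\delta$ and
$$s=i\omega_k-\delta^{-1}\log\big(\omega_k/\sqrt{f_0(\delta)f_1(\delta)}\big)+\zeta .$$
As $k\to\infty$, $\Psi(s)$ converges to $1-e^{-2\delta\zeta}$, locally uniformly in $\zeta$. By Rouch\'e's theorem, for $k\geq k_0$ the function $\Psi$ has a zero $s_k$ with
\begin{equation}\label{eq:sk}
\Im s_k=\omega_k+o(1),\qquad\Re s_k=-\delta^{-1}\log\omega_k+O(1).
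\end{equation}
At $s_k$, the moduli of $L_x$ and $\wt L_x$ are bounded above and below, whereas $F_x$ and $\wt F_x$ are $O(1/k)$. In particular $B_x$ and $e_x=E_x/(L_x\wt L_x)$ are bounded there. By \eqref{eq:I2} and \eqref{eq:I1}, we have at $s_k$
$$D_y=\wt\Psi/\wt L_x-e_x,\qquad B_y-e_x=-(1-\wt B_y\wt F_x)/\wt L_x .$$
Multiply the second relations for $x=0,1$ and use \eqref{eq:I1} again:
$$(B_1-e_0)(B_0-e_1)=1+\wt\Psi\,\frac{1-\wt F_0\wt F_1}{\wt L_0\wt L_1}.$$
Since $B_0B_1=1$ at $s_k$, this shows that $|\wt\Psi(s_k)|$, and then $|D_y(s_k)|$, are at most $C\max_x|E_x(s_k)|$.

By the first expression in \eqref{eq:E}, $e^{2\delta s}E_x(s)/s$ is analytic and bounded by $C$ in the quadrant $\Re s\leq0$, $\Im s\geq1$. By the second expression it is at most $C\e$ on the vertical side, because $|A_x(i\omega)-A_x'(i\omega)|\leq\e|\omega|$. The horizontal side has harmonic measure $\frac2\pi\arctan\frac{|\Re s|}{\Im s-1}$. The two-constants theorem now gives
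\begin{equation}\label{eq:samples}
|D_x(s_k)|\leq C\e\,\omega_k^3\exp\Big(\frac{2N}\pi\,\frac{|\Re s_k|}{\Im s_k-1}\Big).
\end{equation}

\subsubsection{From the resonances to the imaginary axis}

The resonances have density $\delta/\pi$, which exceeds the Riesz density of $u$. We use this to turn \eqref{eq:samples} into a continuous bound, in the spirit of the estimates for polynomials with a discrete norm in \cite{Rakh}. Put
$$\Delta(z)=e^{i\delta z/2}D_x(iz),\qquad v(z)=u(z)+\Re\big[(\Omega-z)^{1/8}+(\Omega+z)^{1/8}\big].$$
Since $D_x$ is carried by $[0,\delta]$, we have $|\Delta(z)|\leq Ce^{\delta|\Im z|/2}$. By Lemma \ref{lem:u}(i), the continuous function $|\Delta|e^{-v}$ tends to $0$ at infinity. By the maximum principle and symmetry, it attains its maximum $\Lambda$ at a real point $\xi\geq\Omega$. We claim that $\Lambda\leq\e e^{o(\Omega)}$.

Suppose instead that $\Lambda\geq\e e^{\eta\Omega}$ for a fixed $\eta>0$ and arbitrarily large $N$. Since $v(\xi)\geq\xi^{1/8}$, we have $\xi\leq CN^8$. Let $R=\sqrt\Omega$, and consider the nodes $z_k=-is_k$ for which $|\omega_k-\xi|\leq R-\log^2N$. They satisfy $z_k=\omega_k+O(\log N)$, so they lie in the disc $|z-\xi|<R$. By \eqref{eq:sk}, \eqref{eq:samples} and Lemma \ref{lem:u}(ii),
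$$\log\frac{|\Delta(z_k)|}\e\leq\frac{2N\log\xi}{\pi\delta\xi}+o(\Omega)=u(\xi)+\frac{2N\log(\xi/\sqrt N)}{\pi\delta\xi}+o(\Omega)=u(\xi)+o(\Omega).$$
The last step holds because the middle term is $O(N\log\log N/\Omega)$ for $\xi\geq\Omega$.

Let $p$ be the Lagrange polynomial that interpolates $\Delta$ at these nodes. There are $O(R)$ of them and they are uniformly separated. So on the closed disc
$$|p|\leq\e\,e^{u(\xi)+o(\Omega)+O(R\log R)}\leq\tfrac12\Lambda e^v,$$
where we used $v\geq u(\xi)-CR$. Thus $|\Delta-p|\leq\frac32\Lambda e^v$ on the disc, and $|\Delta-p|\geq\frac12\Lambda e^v$ at its centre. Jensen's formula and Lemma \ref{lem:u}(iii) give
$$\sum_k\log\frac R{|z_k-\xi|}\leq\log3+\frac1{2\pi}\int_0^{2\pi}\big(v(\xi+Re^{i\theta})-v(\xi)\big)\ud\theta\leq\frac{3\delta}{2\pi}R+O(R^{1/8}).$$
The $\omega_k$ have spacing $\pi/\delta$, so the left side is at least $(2\delta/\pi-o(1))R$. This contradiction proves the claim. Together with Lemma \ref{lem:u}(ii), the claim yields
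$$|D_x(i\omega)|\leq\e_1e^{2|\omega|^{1/8}}\quad\text{for all real }\omega,\qquad\e_1=\e\,e^{\delta\Omega+o(\Omega)} .$$

\subsubsection{Return to the time variable}

On the imaginary axis $|\Psi|\geq q_0$. By \eqref{eq:I3}, $|F_x-\wt F_x|(i\omega)\leq C\e_1e^{2|\omega|^{1/8}}$. At $\omega=0$ this gives $|1-\kappa_x|\leq C\e_1$, so the same bound holds for $F_x-F_x'$. Let $g$ be the difference of the two survival functions at level $x$, extended by zero to $t<0$. Its Fourier transform is $(F_x'-F_x)(i\omega)/(i\omega)$ and is bounded by $2/r_0$. It is therefore at most $C\min(1,\e_1/|\omega|)e^{2|\omega|^{1/8}}$ in modulus.

The restriction of $g$ to $[0,\infty)$ has a bounded analytic extension to $\Re t>-\gamma$. Hence there is a real polynomial $P$ of degree $O(N)$ such that $g-P$ and its derivative are at most $\e$ in modulus on $[0,T]$. Let $S=\sup_{[0,T]}|P|$. By Markov's inequality the derivative of $P$ is at most $CN^2S$ on $[0,T]$. So $|P|\geq S/2$ on a subinterval of length $1/(CN^2)$. Rescaling a fixed Gevrey bump gives a probability density $\phi$ on this subinterval whose Fourier transform is at most $C\exp(-|\omega|^{1/2}/(CN))$. By Parseval's identity,
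$$\frac S2-\e\leq\Big|\int g\phi\Big|\leq C\int_{\mathbb R}\min\Big(1,\frac{\e_1}{|\omega|}\Big)\exp\Big(2|\omega|^{1/8}-\frac{|\omega|^{1/2}}{CN}\Big)\ud\omega\leq\e_1e^{O(N^{1/3})}.$$
Thus $g$ and its derivative are at most $\e_1e^{o(\Omega)}$ on $[0,T]$. The survival functions are bounded below on this interval, and \eqref{eq:modulus} follows.

The laws $A_x$ have uniformly bounded third moments, so
$$\mathbb E\,W_1(\widehat A^n_x,A_x)\leq n^{-1/2}\int_0^\infty\sqrt{A_x((t,\infty))}\,\ud t\leq Cn^{-1/2}.$$
Apply \eqref{eq:modulus} to the true and the selected model, with $\e=n^{-1/2}+2\max_xW_1(\widehat A^n_x,A_x)$. Then $N\leq\frac12\log n$ and $\mathbb E\,\e\leq Cn^{-1/2}$. When $\e$ exceeds a fixed threshold $\e_0$, we use instead that the loss is at most $M\leq M\e/\e_0$. Taking expectations proves the upper bound.\qed

\medskip\noindent
With the ideal record, the same minimization applied to $F_x$ gives $\int|g|\leq\e$ directly. Then $S\leq CN^2\e$, and the loss is at most $CN^4\e$, as stated in Remark \ref{rem:ideal}.

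\subsection{Proof of Theorem \ref{th:main}: lower bound}

Let $N=\frac12\log n$ and $r=r_0$, and fix a small $\eta>0$. We use models that have the same sojourn law at both levels. By \eqref{eq:A} their apparent law is $(F-B)/(1-BF)$. We perturb $f(t)=re^{-rt}$, for which
$$F=\frac r{s+r},\qquad B=F\,\big(1-e^{-\delta(s+r)}\big).$$
A perturbation with transform $\Gamma$, whose restriction to $[0,\delta]$ has transform $D$, changes the apparent law at first order by
\begin{equation}\label{eq:diff}
\frac{(1-B^2)\Gamma-(1-F^2)D}{(1-BF)^2}.
\end{equation}
We construct a perturbation that cancels \eqref{eq:diff}, and then approximate it by sums of real exponentials.

\subsubsection{An invisible direction}

Let $X(\omega)=\delta^{-1}\log(\max(|\omega|,\omega_*)/(4r))$, where $\omega_*\geq1$ is fixed so that $X(0)\geq r+1$. Let $\mathcal L$ be the curve $s=-X(\omega)+i\omega$, oriented upwards, and let $\mathcal R$ be the closed region on its right. In $\mathcal R$ we have $|B|\leq1/2$ when $|\Im s|\geq\omega_*$, and $|B|\leq1-e^{-\delta r}$ when $\Re s\geq0$. So $1-B^2$ has finitely many zeros in $\mathcal R$, all with $\Re s<0$. Fix a real polynomial $p$, with $p(1)\neq0$, such that $p(1-F^2)/(1-B^2)$ is analytic on $\mathcal R$.

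Let $\nu(t)$ be the mass given to $[0,t]$ by the Riesz measure of $u$. Then
$$u(z)-\delta\Omega=\int_0^\infty\log|1-z^2/t^2|\,\ud\nu(t).$$
Indeed, the right side minus the left side is harmonic, even, zero at the origin and bounded above by a multiple of $1+|z|$. We discretize $\nu$ in the classical way \cite[Chapter X]{Koosis}. Define $t_j$ by $\nu(t_j)=j$, and put $P(z)=\prod_{j\geq1}(1-z^2/t_j^2)$, an entire function of exponential type. For nonreal $z$, the function $t\mapsto\log|1-z^2/t^2|$ either decreases to $0$, or first decreases and then increases to $0$. Its infimum is at least $\log(|\Im z|/|z|)$. An integration by parts, with $0\leq\nu-\lfloor\nu\rfloor\leq1$, gives
$$\log|P(z)|\leq u(z)-\delta\Omega+\log(|z|/|\Im z|).$$

For a fixed large integer $m$, define
$$D(s)=\frac{e^{-\delta s/2}\,p(s)\,P(is)}{\prod_{j\leq m}(s^2+t_j^2)},\qquad\Gamma=\frac{1-F^2}{1-B^2}\,D .$$
The function $D$ is entire. For large $N$ we have $t_m\leq2\Omega$, so $|s^2+t_j^2|\geq|s|^2/(16\Omega^2)$ when $j\leq m$ and $|\Re s|\geq1$. For such $s$,
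\begin{equation}\label{eq:D}
|D(s)|\leq C\Omega^{2m}|s|^{\deg p+1-2m}\exp\big(u(is)-\delta\Omega-\tfrac\delta2\Re s\big).
\end{equation}
The decay in $|s|$ extends to the strip $|\Re s|\leq1$ by the Phragm\'en--Lindel\"of principle. By Lemma \ref{lem:u}(i) and the Paley--Wiener theorem, $D$ is the transform of a real function $d$ carried by $[0,\delta]$. Since $P(i)\geq1$,
\begin{equation}\label{eq:sep}
\int_0^\delta|d|\geq|D(1)|\geq\Omega^{-2m}/C .
\end{equation}

The function $u$ is uniformly Lipschitz and $X$ grows logarithmically. So \eqref{eq:D} allows us to choose $m$, independently of $N$, with two properties. First, $\Gamma=O(|s|^{-2})$ in $\mathcal R$ for each $N$. Second, with $\omega=\Im s$,
\begin{equation}\label{eq:Gamma}
|\Gamma(s)|\leq C\Omega^{2m}(1+|\omega|)^{-2}e^{u(\omega)-\delta\Omega}\qquad\text{on }\mathcal L .
\end{equation}
Inverting along $\mathcal L$ shows that $\Gamma$ is the transform of a real function $g_0$ with $|g_0(t)|\leq C\Omega^{2m}e^{-(r+1)t}$. Its integral is $\Gamma(0)=0$. Moreover $\Gamma-D=-(F-B)(F+B)D/(1-B^2)$ is carried by $[\delta,\infty)$. Hence $g_0=d$ on $[0,\delta]$, and $g_0$ cancels \eqref{eq:diff}.

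\subsubsection{Approximation by real exponentials}

We use a Blaschke product with geometric nodes, as in Newman's work on rational approximation \cite{Newman}. Put $\tau=\pi^2/(2(1-\eta)N)$ and $\rho_j=(X(0)+1)e^{j\tau}$, for the $O(N\log N)$ indices $j\geq0$ such that $\rho_j\leq N^{3/4}$. Let
$$r_j=r+\rho_j,\qquad\chi(s)=\prod_j\frac{s+r-\rho_j}{s+r+\rho_j}.$$
The poles $-r_j$ lie to the left of $\mathcal L$, at distance at least $1$, and the zeros lie to its right. We have $|\chi|\leq1$ for $\Re s\geq-r$. Since $\int_0^\infty\log\coth(t/2)\,\ud t=\pi^2/4$,
\begin{equation}\label{eq:res}
|\mathrm{Res}(\chi,-r_j)|=2\rho_j\prod_{k\neq j}\coth\frac{|k-j|\tau}2\leq2\rho_j\,e^{(1-\eta)N}.
\end{equation}
For $s\in\mathcal L$, the inequality $\frac12\log\frac{1+t}{1-t}\geq t$ on $[0,1)$ gives
$$\log|\chi(s)|\geq\frac{X(\omega)-r}{|s+r|}\sum_j\frac1{\cosh\log(\rho_j/|s+r|)}\geq0.$$
We compare this with $u(\omega)$ in three ranges, using Lemma \ref{lem:u}(ii).
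\begin{itemize}
\item If $|\omega|\leq\eta\Omega$, the sum is at least $N/C$ and the factor before it is at least $\log N/(C\eta\Omega)$, with $C$ independent of $\eta$. For small $\eta$ we get $\log|\chi|\geq\delta\Omega\geq u(\omega)$.
\item If $\eta\Omega\leq|\omega|\leq\Omega/\eta$, the sum is a Riemann sum equal to $(\pi+o(1))/\tau$, and $X(\omega)\sim\log N/(2\delta)$. So $\log|\chi|\geq(1-\eta-o(1))\frac{N\log N}{\pi\delta|\omega|}\geq u(\omega)-(\eta+o(1))\delta\Omega$.
\item If $|\omega|\geq\Omega/\eta$, then $u(\omega)\leq\eta\delta\Omega$.
\end{itemize}
Put $\varrho=e^{-(1-2\eta)\delta\Omega}$. By \eqref{eq:Gamma}, for large $N$ we have $|\Gamma/\chi|\leq\varrho(1+|\omega|)^{-2}$ on $\mathcal L$.

Let $Y$ be the sum of the principal parts of $\Gamma/\chi$ at the zeros of $\chi$. By the residue theorem,
$$I(s)=\frac1{2\pi i}\int_{\mathcal L}\frac{\Gamma(\zeta)}{\chi(\zeta)}\,\frac{\ud\zeta}{s-\zeta}$$
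equals $\Gamma/\chi-Y$ to the right of $\mathcal L$ and $-Y$ to its left. The real rational function $\chi Y$ vanishes at infinity and has at most simple poles at the $-r_j$. It is thus the transform of a function $g_1(t)=\sum_jw_jr_je^{-r_jt}$. Since $|Y(-r_j)|=|I(-r_j)|\leq C\varrho$, \eqref{eq:res} yields
\begin{equation}\label{eq:w}
|w_j|\leq C\varrho\,e^{(1-\eta)N}.
\end{equation}
On $\Re s\geq-r$ we have $\Gamma-\chi Y=\chi I$, and $I$ is the transform of a function bounded by $C\varrho e^{-(r+1)t}$. Plancherel's theorem on the line $\Re s=-r$ gives
\begin{equation}\label{eq:approx}
\|e^{rt}(g_1-g_0)\|_2\leq C\varrho,\qquad\text{and hence}\qquad\Big|\sum_jw_j\Big|=\Big|\int(g_1-g_0)\Big|\leq C\varrho .
\end{equation}

\subsubsection{Two indistinguishable models}

Let $\theta=e^{-N+(1-3\eta)\delta\Omega}$, so that $\theta\varrho=o(e^{-N})$. Let $w_j^+$ and $w_j^-$ be the positive and negative parts of $w_j$, and define
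$$f^\pm(t)=f(t)+\theta\sum_jw_j^\pm\big(r_je^{-r_jt}-f(t)\big).$$
By \eqref{eq:w}, $\theta|w_j|\leq Ce^{-\eta N}$. Also $r\leq r_j\leq r+N^{3/4}$ and $re^{\gamma r}<M$. For large $N$, both densities therefore satisfy Assumption \ref{hyp:cm}. Let $a^\pm$ be the corresponding apparent densities.

Let $\sigma_*\in(0,r)$ solve $B(-\sigma_*)F(-\sigma_*)=1$, and put $\sigma=3\sigma_*/4$. The norm $\|g\|_\sigma=\|e^{\sigma t}g\|_1+\|e^{\sigma t}g\|_2$ defines a Banach algebra for convolution, and $\|g\|_\sigma\leq C\|e^{rt}g\|_2$. By \eqref{eq:w} and \eqref{eq:approx},
$$\|f^\pm-f\|_\sigma\leq e^{-\eta N/2},\qquad\|f^+-f^--\theta g_0\|_\sigma\leq C\theta\varrho,\qquad\|g_0\|_\sigma\leq C\Omega^{2m}.$$
Since $B(-\sigma)F(-\sigma)<1$, the map from a sojourn density to its apparent density is given near $f$ by a convergent power series in this algebra. Its differential at $f$ is \eqref{eq:diff}, which vanishes on $g_0$. The mean value inequality gives
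$$\|a^+-a^-\|_\sigma\leq C\theta\varrho+Ce^{-\eta N/2}\theta\,\Omega^{2m}=o(e^{-N}).$$

Next, $a^-(t)\geq e^{-2\sigma t}/C$ for $t>\delta$. To see this, write $a^-=f^-+k*a^-$ on $(\delta,\infty)$, where $k=(f^-\mathbf 1_{[0,\delta]})*f^-$. Since $2\sigma>\sigma_*$ and $f^-\geq(1-o(1))f$, there is a fixed $T_1$ such that $\int_0^{T_1}k(t)e^{2\sigma t}\ud t\geq1$ for large $N$. Choose $C$ so that the inequality holds strictly on $(\delta,\delta+T_1]$. The renewal equation then excludes a first time at which it becomes an equality.

Both $a^+$ and $a^-$ vanish on $[0,\delta]$, so $\int(a^+-a^-)^2/a^-\leq C\|a^+-a^-\|_\sigma^2=o(1/n)$. The total variation distance between the two laws of the $2n$ observations thus tends to zero. On the other hand, \eqref{eq:sep} gives $\int_0^\delta|f^+-f^-|\geq\theta\,\Omega^{-2m}/C$. On $[0,\delta]$ a density is a Lipschitz function of its bounded hazard rate, for the uniform norm. The two hazard rates therefore differ by at least $\theta\,\Omega^{-2m}/C$ somewhere on $[0,\delta]$. By Le Cam's two-point bound \cite[Chapter 2]{Tsy}, the minimax risk is at least $e^{-N+(1-4\eta)\delta\Omega}$ for large $n$. Since $\eta$ is arbitrarily small, the proof is complete.\qed

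\end{document}
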